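\documentclass[12pt,a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Q{\mathbb Q}
\def\Z{\mathbb Z}
\def\DD{\mathcal D}
\def\HH{\mathcal H}
\def\Sy{\mathcal S}
\def\TT{\mathcal T}
\def\one{\mathbf 1}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Minimal matrices and semidefinite feasibility]{Minimality of Hermitian matrices is equivalent to semidefinite feasibility}
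\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimality of a Hermitian matrix with respect to the diagonal matrices can be expressed as a semidefinite program. We prove the converse: exact feasibility of semidefinite programs with rational data reduces in polynomial time to the minimality of $2A_G-3I$, where $A_G$ is the adjacency matrix of a $6$-regular graph. The same graphs show that semidefinite feasibility is polynomial-time equivalent to exact threshold problems for the Lov\'asz number, the vector chromatic number and the Goemans--Williamson relaxation, and to positive semidefinite and Euclidean distance matrix completion. For programs whose matrix variable has diagonal entries at most one, the reduction has nearly linear size and a polynomial loss of accuracy.

We also show that any finite list of real algebraic numbers occurs among the differences of the entries of the unique minimizing diagonal of some rational matrix. Hence no formula by radicals gives minimizing diagonals in all dimensions.
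\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $M_n^h(\C)$ be the space of Hermitian $n\times n$ matrices with the operator norm, and let $\DD_n$ be its subspace of real diagonal matrices. A matrix $A\in M_n^h(\C)$ is \emph{minimal} if $\|A\|\le\|A+D\|$ for every $D\in\DD_n$. A \emph{minimizing diagonal} of $A$ is a matrix $D\in\DD_n$ with
$$
\|A+D\|=\dist(A,\DD_n).
$$
These notions come from geometry: minimal matrices generate curves of minimal length in flag manifolds with the quotient Finsler metric \cite{dmr}.

Much of the work on the subject aims at recognizing minimal matrices and at writing down minimizing diagonals. There are explicit answers for $3\times3$ matrices \cite{amlmrv,kv3} and for operators of rank one \cite{bv}. In general, minimality is characterized by the intersection of two convex sets, the moments of the extreme eigenspaces \cite{alrv,mrv,kv}.

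Bottazzi and Varela \cite{bv}, following Overton \cite{overton}, wrote the minimality problem as a semidefinite program and identified the moments with subdifferentials of the extreme eigenvalues. They have since applied this approach to C$^*$-subalgebras and to Hermitian completions \cite{bv2,bv3}. The programs in \cite{bv} are very special, since only the diagonal of one matrix is allowed to vary. It is therefore natural to hope for a test of minimality that is simpler than general semidefinite programming.

We show here that, up to polynomial-time reductions, there is no such test. The \emph{semidefinite feasibility problem} (SDF) asks, for symmetric integer matrices $C_1,\dots,C_m$ and integers $b_1,\dots,b_m$, whether there is a real symmetric matrix $X$ with
\begin{equation}\label{sdf}
X\ge0,\qquad \tr(C_jX)=b_j\quad(1\le j\le m).
\end{equation}
From such a system we construct, in polynomial time, a simple $6$-regular graph $G$ with adjacency matrix $A_G$ such that
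$$
\eqref{sdf}\text{ has a solution}\iff 2A_G-3I\text{ is minimal}.
$$
The norm of $2A_G-3I$ is always $9$, and its largest eigenvalue is simple, with a constant eigenvector. Thus the whole of SDF is contained in the question whether the moment of one subspace contains the point $(1/n,\dots,1/n)$.

For these graphs, minimality is also equivalent to the existence of a vector $3$-colouring \cite{kms}, to the equality $\vartheta(\overline G)=3$ for the Lov\'asz number \cite{lovasz}, and to the Goemans--Williamson relaxation of the maximum cut \cite{gw} having the value $\frac34|E|$. We conclude that each of these decision problems is equivalent to SDF, and so are the positive semidefinite and Euclidean distance matrix completion problems (Theorem \ref{main}). When the diagonal entries of the unknown matrix are bounded by $1$, a system of size $N$ gives a graph with $O(N\log N)$ vertices, and the reduction is stable under errors (Theorem \ref{reduction}). A fast high-accuracy algorithm for any of these graph parameters would therefore give one for all such systems (Corollary \ref{approx}).

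These results compare problems; they do not determine the complexity of SDF. As far as we know, it is open whether SDF belongs to P, or even to NP, in the Turing model. Ramana \cite{ramana} proved that it belongs to NP if and only if it belongs to co-NP, and Tarasov and Vyalyi \cite{tv} proved that it can compare numbers given by arithmetic circuits. Laurent \cite{laurent} noted that membership in NP is unknown for the two completion problems, and found classes of graphs for which they are polynomial. The earlier hardness results that we know for these problems prescribe the rank or the dimension, which destroys convexity \cite{elv,schaefer}.

The closest precedents for our theorem concern linear programming. Itai \cite{itai} reduced it to two-commodity flows, and Ding, Kyng and Zhang \cite{dkz} gave a nearly linear, stable version of that reduction. Pr\r{u}\v{s}a and Werner \cite{pw} reduced it to the linear relaxations of several combinatorial problems. We borrow from this line of work the encoding of integer coefficients by repeated additions. Computing with configurations of points is an old idea from the theory of linkages \cite{km}. Here the dimension is unrestricted, and numbers are represented by squared lengths.

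The paper has three further sections. Section \ref{sec graphs} characterizes the minimality of $2A_G-3I$ for the graphs that we use. Section \ref{sec reduction} contains the reduction and its consequences. Section \ref{sec arithmetic} concerns explicit formulas. Solutions of generic semidefinite programs are known to have large algebraic degree \cite{nrs}. We prove that every real number field already lies in the field generated by the distance from some rational matrix to the diagonal matrices, and we prescribe differences of entries of the minimizing diagonal (Theorem \ref{arithmetic}).

We end this section with some notation. We identify diagonal matrices with vectors, write $\Diag(X)$ for the diagonal of $X$, and put $|h|^2=(|h_1|^2,\dots,|h_n|^2)$ for $h\in\C^n$. A \emph{density} is a positive semidefinite matrix of trace one. The \emph{moment} of a subspace $S\subset\C^n$ is
$$
m_S=\{\Diag(\rho):\ \rho\text{ is a density and }\ran\rho\subset S\}.
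$$
The duality between the operator norm and the trace norm gives
\begin{equation}\label{duality}
\dist(A,\DD_n)=\max\Big\{\tfrac12\tr\big(A(\rho-\sigma)\big):\ \rho,\sigma\text{ densities},\ \Diag(\rho)=\Diag(\sigma)\Big\}.
\end{equation}
For $A\ne0$ let $S_\pm=\ker(A\mp\|A\|I)$. A \emph{witness} of $A$ is a matrix $\frac12(\rho-\sigma)$, where $\rho$ and $\sigma$ are densities with the same diagonal, $\ran\rho\subset S_+$ and $\ran\sigma\subset S_-$. Formula \eqref{duality} yields the criterion of \cite{alrv,kv,bv}:
\begin{equation}\label{criterion}
A\text{ is minimal}\iff A\text{ has a witness}\iff m_{S_+}\cap m_{S_-}\neq\emptyset .
\end{equation}

We fix an infinite-dimensional separable real Hilbert space $\HH$. In a construction, a \emph{new direction} is a unit vector of $\HH$ orthogonal to all the vectors chosen before. For a graph $G=(V,E)$ with at least one edge, let
$$
\gw(G)=\max\sum_{vw\in E}\frac{1-\langle u_v,u_w\rangle}{2},
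$$
where the maximum is taken over families of unit vectors $u_v\in\HH$. The vector chromatic number $\chi_{\rm vec}(G)$ is the least real $k\ge2$ for which some such family satisfies $\langle u_v,u_w\rangle\le-1/(k-1)$ on all edges. If equality is required on all edges, the least $k$ is the Lov\'asz number $\vartheta(\overline G)$ of the complement of $G$ \cite{kms}.

Reductions between decision problems are polynomial-time many-one reductions, with integers written in binary. Finer running times refer to a random access machine. All constants implicit in $O(\cdot)$ are absolute.

\section{Minimal matrices associated with triangle graphs}\label{sec graphs}

\begin{definition}
A \textbf{triple system} is a finite set $V$ with a list $\TT$ of three-element subsets. A \textbf{configuration} is a family $u=(u_v)_{v\in V}$ of unit vectors of $\HH$. Its \textbf{defect} is
$$
\max_{T\in\TT}\Big\|\sum_{v\in T}u_v\Big\|,
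$$
and $u$ is \textbf{balanced} if its defect is zero.

A \textbf{triangle graph} is a connected simple $6$-regular graph $G=(V,E)$ with a partition of $E$ into triangles. We regard it as a triple system, and denote by $\df(G)$ the least defect of a configuration.
\end{definition}

The least defect exists, because a configuration spans a space of dimension at most $n=|V|$. Each vertex of a triangle graph lies in three of the triangles of $\TT$, so $|\TT|=n$ and $|E|=3n$. With $\one_T$ the indicator vector of $T$, put
$$
L=\sum_{T\in\TT}\one_T\one_T^*=A_G+3I,\qquad M_G=2L-9I=2A_G-3I.
$$
Then $L\ge0$, and $9I-L=6I-A_G$ is the Laplacian of the connected graph $G$. Hence $\|M_G\|=9$, and for this matrix $S_+=\C\one$ and $S_-=\ker L$, where $\one=\one_V$. If $\Gamma$ is the Gram matrix of vectors $q_v\in\HH$, then
\begin{equation}\label{forms}
\tr(L\Gamma)=\sum_{T\in\TT}\Big\|\sum_{v\in T}q_v\Big\|^2,\qquad
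\tr\big((9I-L)\Gamma\big)=\sum_{vw\in E}\|q_v-q_w\|^2 .
\end{equation}

\begin{proposition}\label{gaps}
Let $G$ be a triangle graph with $n$ vertices. Then
\begin{gather*}
\dist(M_G,\DD_n)\le9-\frac{\df(G)^2}{16n^2},\qquad
\gw(G)\le\frac34|E|-\frac{\df(G)^2}{4},\\
\vartheta(\overline G)\ge\chi_{\rm vec}(G)\ge3+\frac23\df(G)^2 .
\end{gather*}
\end{proposition}

\begin{proof}
Put $\varepsilon=9-\dist(M_G,\DD_n)$. By \eqref{duality} there are densities $\rho,\sigma$ with the same diagonal such that
$$
\tr\big((9I-L)\rho\big)+\tr(L\sigma)=\varepsilon .
$$
Both terms are nonnegative. Taking entrywise real parts, we may assume that $\rho$ and $\sigma$ are real. Write $n\rho$ and $n\sigma$ as the Gram matrices of vectors $p_v$ and $q_v$, and let $r_v=\|p_v\|=\|q_v\|$. By \eqref{forms},
$$
\sum_{vw\in E}(r_v-r_w)^2\le n\varepsilon,\qquad \Big\|\sum_{v\in T}q_v\Big\|\le\sqrt{n\varepsilon}\quad(T\in\TT).
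$$
The Cauchy--Schwarz inequality along a path gives $|r_v-r_w|\le n\sqrt\varepsilon$ for all vertices $v,w$. Since $\sum_v r_v^2=n$, the number $1$ lies between the least and the largest $r_v$, so $|r_v-1|\le n\sqrt\varepsilon$. Choose unit vectors $u_v$ with $q_v=r_vu_v$. Their defect is at most $\sqrt{n\varepsilon}+3n\sqrt\varepsilon\le4n\sqrt\varepsilon$, which proves the first inequality.

For any configuration, the three edges of $T$ contribute $\frac94-\frac14\|\sum_{v\in T}u_v\|^2$ to the sum defining $\gw(G)$. This gives the second inequality.

Finally, if $\langle u_v,u_w\rangle\le-1/(k-1)$ on all edges, then
$$
0\le\df(G)^2\le3-\frac6{k-1}=\frac{3(k-3)}{k-1}.
$$
Hence $k\ge3$ and $\df(G)^2\le\frac32(k-3)$.
\end{proof}

\begin{theorem}\label{equivalences}
For a triangle graph $G$ the following conditions are equivalent.
\begin{enumerate}
\item $M_G$ is minimal.
\item $m_{\C\one}\cap m_{\ker L}\ne\emptyset$.
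\item $G$ has a balanced configuration.
\item $\vartheta(\overline G)\le3$.
\item $\chi_{\rm vec}(G)\le3$.
\item $\gw(G)\ge\frac34|E|$.
\item The partial matrix with entries $1$ on the diagonal and $-\frac12$ on the edges of $G$ has a real positive semidefinite completion.
\item There are points $o$ and $u_v$, $v\in V$, in a Euclidean space with $\|u_v-o\|^2=1$ for $v\in V$ and $\|u_v-u_w\|^2=3$ for $vw\in E$.
\end{enumerate}
When they hold, there is equality in (4), (5) and (6). Moreover, the Gram matrices of the balanced configurations are exactly the matrices $\one\one^*-2n\re X$, where $X$ is a witness of $M_G$ and the real part is taken entrywise.
\end{theorem}

\begin{proof}
The witnesses of $M_G$ are the matrices $X=\frac12(\frac1n\one\one^*-\sigma)$, where $\sigma$ is a density with constant diagonal and $\tr(L\sigma)=0$. The matrix $\re\sigma$ has the same properties. By \eqref{forms}, the real matrices $\sigma$ with these properties are those for which $n\sigma$ is the Gram matrix of a balanced configuration. This proves the last assertion and, with \eqref{criterion}, the equivalence of (1), (2) and (3).

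Three unit vectors have sum zero if and only if their mutual inner products are all $-\frac12$. Thus (3), (7) and (8) are equivalent, and they imply (4), (5) and (6). By Proposition \ref{gaps}, each of (4), (5) and (6) implies $\df(G)=0$ and can only hold with equality.
\end{proof}

Connections of this kind between diagonal optimization and correlation matrices with range in a given subspace also appear in \cite{dp,scpw}. Our task is to show that condition (3) can express an arbitrary semidefinite system.

\section{Semidefinite systems as minimality problems}\label{sec reduction}

We begin with bounded systems. Let $\mathcal Q_p$ be the compact set of real positive semidefinite $p\times p$ matrices $Y$ with $Y_{ii}\le1$ for all $i$.

\begin{definition}
A \textbf{normalized system} $\Sy$ consists of an integer $p\geq 1$ and nonzero affine functions $f_1,\dots,f_m$, $m\ge1$, of the entries $Y_{ij}$, $i\le j\le p$, with integer coefficients. Its \textbf{size} $N$ is $p$ plus the total number of binary digits of the nonzero coefficients, constant terms included. We put
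$$
\Sol(\Sy)=\{Y\in\mathcal Q_p:\ f_1(Y)=\dots=f_m(Y)=0\},\qquad
\delta(\Sy)=\min_{Y\in\mathcal Q_p}\max_{l}\frac{|f_l(Y)|}{\|f_l\|},
$$
where $\|f\|$ is the largest modulus of a coefficient of $f$.
\end{definition}

Thus $\delta(\Sy)=0$ if and only if $\Sol(\Sy)\ne\emptyset$. Fix a normalized system $\Sy$ of size $N$. We transform it successively into additive relations between numbers, conditions on vectors, a triple system and a triangle graph.

\subsection{Linear equations and lengths of vectors}

An \emph{additive relation} is an equation $a+b=c$ or $a=1$ between real variables, which need not be distinct. For each pair $i\le j$ such that $i=j$ or $Y_{ij}$ occurs in some $f_l$, introduce two \emph{input variables} $a_{ij}^+$ and $a_{ij}^-$. We write $f_l(a^+-a^-)$ for the result of substituting $a_{ij}^+-a_{ij}^-$ for $Y_{ij}$ in $f_l$.

\begin{lemma}\label{additive}
There is a list of $O(N\log N)$ additive relations in the input variables and some auxiliary variables with the following properties.
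\begin{enumerate}
\item Inputs in $[0,1]$ with $f_l(a^+-a^-)=0$ for all $l$ extend to a solution with all values in $[0,1]$.
\item If real values satisfy every relation with error at most $\eta$, then $|f_l(a^+-a^-)|=O(N^2\eta)\|f_l\|$ for all $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $f=f_l$. Let $N_f$ be the number of binary digits of its nonzero coefficients, and let $\ell$ be the number of digits of $\|f\|$. Choose an integer $\tau$ with $2N_f\le2^\tau<4N_f$. Represent the constant term by means of a variable subject to the relation $a=1$. Then $f(a^+-a^-)=g-g'$, where each of $g,g'$ is a sum of at most $N_f$ variables multiplied by positive integers smaller than $2^\ell$. In each sum these integers have at most $N_f$ digits altogether.

Write $g=\sum_ic_ia_i$. A chain of $\tau$ relations of the form $b+b=c$ defines a variable $\tilde a_i=2^{-\tau}a_i$. Define $s_0=0$ by the relation $s_0+s_0=s_0$. For $0\le k<\ell$ define $s_{k+1}$ by
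$$
s_{k+1}+s_{k+1}=s_k+\sum_{i\in I_k}\tilde a_i ,
$$
where $I_k$ is the set of indices $i$ such that $2^k$ occurs in the binary expansion of $c_i$. The terms on the right are added one at a time, with a new variable for each partial sum. Then $s_\ell=2^{-\ell-\tau}g$. Construct $s'_\ell=2^{-\ell-\tau}g'$ in the same way, and impose $s_\ell+s_0=s'_\ell$. This takes $O(N_f\log N)$ relations, and the numbers $N_f$ have sum at most $N$.

If all $a_i$ belong to $[0,1]$, then $\sum_i\tilde a_i\le\frac12$. By induction $0\le s_k\le\frac12$, and all the partial sums belong to $[0,1]$. This proves (1).

Suppose now that every relation has error at most $\eta$. A halving turns an error $e$ into an error at most $(e+\eta)/2$, so each $\tilde a_i$ has error $O(\eta)$. Each of the remaining $O(N_f)$ steps increases the error by $O(\eta)$. Hence $|g-g'|=O(2^{\ell+\tau}N_f\eta)$. Since $2^{\ell+\tau}\le8N_f\|f\|$, we obtain (2).
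\end{proof}

A \emph{vector system} is a finite set of unknown vectors of $\HH$ with a list of conditions of the two forms
$$
\text{(L)}\quad \pm x\pm y\pm z=0,\qquad\qquad\text{(U)}\quad\|x\|^2=1 .
$$
The unknowns in (L) need not be distinct. The error in a condition is the norm, or the modulus, of the difference of its two sides.

\begin{lemma}\label{vectors}
There is a vector system with $O(N\log N)$ unknowns and conditions, and with distinguished unknowns $y_1,\dots,y_p$, that has the following properties.
\begin{enumerate}
\item For every $Y\in\Sol(\Sy)$ it has a solution with $Y_{ij}=4\langle y_i,y_j\rangle$ in which all vectors have norm at most $1$.
\item If vectors of norm at most $3$ satisfy all the conditions with error at most $\eta$, then $\delta(\Sy)=O(N^2\eta)$. If $\eta=0$, then $(4\langle y_i,y_j\rangle)_{i,j}\in\Sol(\Sy)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may use sums and differences of two unknowns as unknowns, since conditions (L) define them. For unknowns $x,y$, let $\mathrm{Eq}(x,y)$ denote the conditions
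$$
\|x+z\|^2=\|x-z\|^2=\|y+z\|^2=\|y-z\|^2=1,
$$
where $z$ is a new unknown. By the parallelogram law they imply
\begin{equation}\label{eq}
\|x\|^2=1-\|z\|^2=\|y\|^2 .
\end{equation}
Conversely, if $\|x\|=\|y\|\le1$, they hold when $z$ is $(1-\|x\|^2)^{1/2}$ times a new direction. In particular they put no restriction on the angle between $x$ and $y$.

Take unknowns $y_1,\dots,y_p$, and an unknown $x[a]$ for each variable $a$ of Lemma \ref{additive}. Impose the following conditions.
\begin{itemize}
\item For the input variables, $x[a_{ij}^\pm]=y_i\pm y_j$. For each $i$, also $\mathrm{Eq}(x[a_{ii}^+],x[a_{ii}^+])$.
\item For a relation $a=1$, the condition $\|x[a]\|^2=1$.
\item For a relation $a+b=c$, with two new unknowns $w,w'$, the conditions
$$
\mathrm{Eq}(w,x[a]),\quad \mathrm{Eq}(w',x[b]),\quad \mathrm{Eq}(w+w',x[c]),\quad \mathrm{Eq}(w-w',x[c]).
$$
\end{itemize}

(1) Choose $y_1,\dots,y_p$ with Gram matrix $Y/4$. The numbers $a_{ij}^\pm=\|y_i\pm y_j\|^2$ lie in $[0,1]$, and $a_{ij}^+-a_{ij}^-=Y_{ij}$. Extend them by Lemma \ref{additive}(1). For each auxiliary variable $a$, let $x[a]$ be any vector of norm $\sqrt a$. For each relation $a+b=c$, choose orthogonal vectors $w,w'$ of norms $\sqrt a,\sqrt b$. In each instance of $\mathrm{Eq}$ the two arguments now have the same norm, which is at most $1$. So the remaining unknowns can be chosen as above, and all norms are at most $1$.

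(2) Give each variable $a$ the value $\|x[a]\|^2$. As all vectors are bounded, each instance of \eqref{eq} holds with error $O(\eta)$. The parallelogram law for $w,w'$ then shows that every additive relation holds with error $O(\eta)$.

The matrix $Y=(4\langle y_i,y_j\rangle)_{i,j}$ is positive semidefinite, and $Y_{ij}=a_{ij}^+-a_{ij}^-+O(\eta)$ for the input pairs. By Lemma \ref{additive}(2), $|f_l(Y)|=O(N^2\eta)\|f_l\|$. By \eqref{eq} for $x[a_{ii}^+]$, we have $Y_{ii}\le1+C\eta$ with an absolute constant $C$. Therefore $Y/(1+C\eta)$ lies in $\mathcal Q_p$, and its entries differ from those of $Y$ by $O(\eta)$. Both assertions follow.
\end{proof}

\subsection{Unit vectors and triangle graphs}

The unknowns of a vector system have variable lengths, while a configuration consists of unit vectors. We pass from the first to the second by using chords of the unit sphere.

In a configuration $u$, the \emph{chord} of an ordered pair of points $(a,b)$ is $u_a-u_b$, and its \emph{centre} is $\frac12(u_a+u_b)$. For $\|\xi\|\le2$ put $r(\xi)=(1-\|\xi\|^2/4)^{1/2}$. If $h\perp\xi$ and $\|h\|=r(\xi)$, then
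\begin{equation}\label{chord}
u_a=h+\tfrac12\xi,\qquad u_b=h-\tfrac12\xi
\end{equation}
are unit vectors with chord $\xi$ and centre $h$.

To \emph{link} the pairs $(a,b)$ and $(a',b')$ means to add four new points $c,d,e,e'$ and the triples
$$
\{a,e,c\},\quad\{b,e,d\},\quad\{a',e',c\},\quad\{b',e',d\}.
$$

\begin{lemma}\label{link}
In a configuration of defect at most $\eta$, the chords of two linked pairs are at distance at most $4\eta$. Conversely, suppose that the two pairs have been assigned unit vectors with the same chord $\xi$, $\|\xi\|\le1$, and with orthogonal centres. Then unit vectors can be assigned to $c,d,e,e'$ so that the four triples have sum zero.
\end{lemma}

\begin{proof}
Subtracting the sums over the first two triples gives $\|(u_a-u_b)-(u_d-u_c)\|\le2\eta$. The same holds for $(a',b')$, which proves the first assertion.

For the converse, let $h,h'$ be the centres and let $r=r(\xi)$. Then $\frac34\le r^2\le1$, so $\gamma=\frac1{2r^2}-1$ lies in $[-\frac12,-\frac13]$. With a new direction $\nu$ put
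$$
k=\gamma(h+h')+r\sqrt{1-2\gamma^2}\,\nu .
$$
Then $k\perp\xi$, $\|k\|=r$ and $\|h+k\|^2=\|h'+k\|^2=2r^2(1+\gamma)=1$. The required unit vectors are
\[
u_c=k-\tfrac12\xi,\qquad u_d=k+\tfrac12\xi,\qquad u_e=-h-k,\qquad u_{e'}=-h'-k.\qedhere
\]
\end{proof}

\begin{lemma}\label{triples}
Given a vector system with at most $k$ unknowns and conditions, there is a triple system with $O(k)$ points and triples, containing two points $x^+,x^-$ for each unknown $x$, that has the following properties.
\begin{enumerate}
\item For every solution whose vectors have norm at most $1$, there is a balanced configuration $u$ such that, for all unknowns $x$,
\begin{equation}\label{decode}
x=\tfrac{2}{\sqrt3}\,(u_{x^+}-u_{x^-}).
\end{equation}
\item For every configuration of defect at most $\eta$, the vectors defined by \eqref{decode} have norm at most $3$ and satisfy all the conditions with error $O(\eta)$.
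\end{enumerate}
\end{lemma}

\begin{proof}
For each condition take six new points $a_i,b_i$, $i=1,2,3$, and the triples
\begin{equation}\label{prism}
\{a_1,a_2,a_3\},\qquad\{b_1,b_2,b_3\}.
\end{equation}
If the condition is $\epsilon_1x_1+\epsilon_2x_2+\epsilon_3x_3=0$, link $(a_i,b_i)$ to $(x_i^+,x_i^-)$ when $\epsilon_i=1$, and to $(x_i^-,x_i^+)$ when $\epsilon_i=-1$. If the condition is $\|x\|^2=1$, link both $(a_1,b_1)$ and $(a_2,b_2)$ to $(x^+,x^-)$, and add a new point $c$ with the triple $\{a_3,b_3,c\}$.

(1) Using \eqref{chord}, give each pair $(x^+,x^-)$ the chord $\frac{\sqrt3}2x$ and a centre along a new direction. For a condition (L) put $\xi_i=\frac{\sqrt3}2\epsilon_ix_i$. For a condition (U) put $\xi_1=\xi_2=\frac{\sqrt3}2x$ and $\xi_3=-\sqrt3\,x$. In both cases $\xi_1+\xi_2+\xi_3=0$ and $\|\xi_i\|\le\sqrt3$.

The three numbers $r(\xi_i)$ lie in $[\frac12,1]$, so they satisfy the triangle inequalities. Hence a plane spanned by two new directions contains vectors $h_i$ with $\|h_i\|=r(\xi_i)$ and $h_1+h_2+h_3=0$. Give $(a_i,b_i)$ the chord $\xi_i$ and the centre $h_i$. Then both triples \eqref{prism} have sum zero. In case (U) we have $\|h_3\|=\frac12$, and the unit vector $u_c=-2h_3$ balances $\{a_3,b_3,c\}$.

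Any two linked pairs now have orthogonal centres and a common chord of norm at most $\sqrt3/2$. Lemma \ref{link} completes the configuration.

(2) The vectors \eqref{decode} have norm at most $4/\sqrt3<3$. Let $\xi_i$ be the chord of $(a_i,b_i)$. By \eqref{prism}, $\|\xi_1+\xi_2+\xi_3\|\le2\eta$. Together with Lemma \ref{link}, this settles the conditions (L), and in case (U) it gives $\|\xi_3+\sqrt3\,x\|=O(\eta)$. In that case the triple $\{a_3,b_3,c\}$ also gives
$$
\|\xi_3\|^2=4-\|u_{a_3}+u_{b_3}\|^2=3+O(\eta).
$$
Therefore $\|x\|^2=1+O(\eta)$.
\end{proof}

\begin{lemma}\label{regular}
Given a triple system on a nonempty set $W$, with at most $k$ points and triples, there is a triangle graph $G$ with $O(k)$ vertices, whose vertex set contains $W$, that has the following properties.
\begin{enumerate}
\item For every balanced configuration on $W$ there is a balanced configuration on $G$ with the same Gram matrix on $W$.
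\item A configuration on $G$ of defect at most $\eta$ restricts to a configuration on $W$ of defect $O(k\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Connectedness.} Add a point $o$. For each $w\in W$ add three points $e,c,c'$ and the triples $\{w,e,c\}$ and $\{o,e,c'\}$. A balanced configuration extends as follows. Let $u_o$ be a new direction and, with a further new direction $\nu$, put
$$
u_e=-\tfrac12(u_w+u_o)+\tfrac1{\sqrt2}\nu,\qquad u_c=-u_w-u_e,\qquad u_{c'}=-u_o-u_e .
$$
These are unit vectors. The new system is connected. We list each of its triples twice, so that every point occurs at least twice.

\emph{Bounded degree.} Replace the occurrences of each point $w$ by distinct vertices $w_1,\dots,w_t$, and identify $w$ with $w_1$. The triples become pairwise disjoint. For $1\le i<t$ add eight vertices $g_{rs}$, indexed by $(r,s)\in(\Z/3\Z)^2\setminus\{(0,0)\}$. Add as triples the three rows and the three columns of this array, where the position $(0,0)$ is occupied by $w_i$ in its row and by $w_{i+1}$ in its column.

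The sum of the rows minus the sum of the columns is $u_{w_i}-u_{w_{i+1}}$. So a configuration of defect at most $\eta$ satisfies $\|u_{w_i}-u_{w_{i+1}}\|\le6\eta$. Since $t=O(k)$, its restriction to $W$ has defect $O(k\eta)$.

Conversely, given a balanced configuration on the system of the first step, choose unit vectors $z_0=u_w,z_1,z_2$ with sum zero. Assign $z_0$ to every $w_i$, and $z_{r+s}$ to $g_{rs}$. All triples then have sum zero.

\emph{Regularity.} The system is still connected, every vertex lies in two or three triples, and two triples share at most one vertex. Take three copies of it, with vertices $(v,j)$, $j=0,1,2$, and identify $v$ with $(v,0)$. For every $v$ that lay in only two triples, add the triple $\{(v,0),(v,1),(v,2)\}$. Such vertices exist, for instance the $g_{rs}$, so the resulting system is connected.

Now every vertex lies in exactly three triples, and two triples still share at most one vertex. Joining the vertices of each triple by edges therefore gives a triangle graph $G$. Property (2) follows by restriction to the copy $j=0$. For (1), take unit vectors $\omega_0,\omega_1,\omega_2\in\R^2$ with sum zero, and assign to $(v,j)$ the vector $u_v\otimes\omega_j$ of $\HH\otimes\R^2\cong\HH$.
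\end{proof}

\subsection{The reduction and its consequences}

\begin{theorem}\label{reduction}
From a normalized system $\Sy$ of size $N$ one can construct, in time $N(\log 2N)^{O(1)}$, a triangle graph $G$ with $n=O(N\log N)$ vertices and pairs of vertices $(a_i,b_i)$, $1\le i\le p$, such that the following statements hold.
\begin{enumerate}
\item $\Sol(\Sy)$ is the image of the set of witnesses of $M_G$ under the real linear map
$$
\pi(X)_{ij}=-\frac{32\,n}{3}\,\re\big(X_{a_ia_j}-X_{a_ib_j}-X_{b_ia_j}+X_{b_ib_j}\big).
$$
In particular, $M_G$ is minimal if and only if $\Sol(\Sy)\ne\emptyset$.
\item $\delta(\Sy)\le CN^4\df(G)$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemmas \ref{vectors}, \ref{triples} and \ref{regular} in turn, and let $(a_i,b_i)=(y_i^+,y_i^-)$. The constructions consist of reading binary digits, making replacements of bounded size and sorting occurrences. This gives the running time.

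By the three lemmas, with $\eta=0$ in their second parts, $\Sol(\Sy)$ is exactly the set of matrices
$$
Y_{ij}=\frac{16}3\,\langle u_{a_i}-u_{b_i},u_{a_j}-u_{b_j}\rangle ,
$$
where $u$ runs over the balanced configurations of $G$. By Theorem \ref{equivalences}, the Gram matrices of these configurations are the matrices $\one\one^*-2n\re X$ with $X$ a witness. The term $\one\one^*$ does not contribute to $Y_{ij}$, and (1) follows.

A configuration of defect $\df(G)$ gives, by Lemmas \ref{regular}(2) and \ref{triples}(2), vectors of norm at most $3$ that satisfy the vector system with error $O(N\log N)\df(G)$. Lemma \ref{vectors}(2) then gives $\delta(\Sy)=O(N^3\log N)\df(G)$.
\end{proof}

\begin{remark}
If the solution set of \eqref{sdf} is bounded, dividing it by a large integer turns it into the solution set of a normalized system. Thus every compact spectrahedron given by \eqref{sdf} is a linear image of the set of witnesses of some matrix $2A_G-3I$.
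\end{remark}

To remove the boundedness assumption we use a theorem of Porkolab and Khachiyan \cite{pk}. It states that if a system of $m$ linear inequalities in a positive semidefinite matrix of order $p\ge2$, with integer coefficients of at most $\ell$ digits, has a solution, then it has a solution $X$ with
\begin{equation}\label{pkbound}
\log\|X\|\le \ell\,p^{O(\min\{m,p^2\})}.
\end{equation}
We combine it with the repeated squaring of Khachiyan's well-known example (see \cite{ramana}).

\begin{lemma}\label{normalize}
From a system \eqref{sdf} one can construct in polynomial time a normalized system that has a solution if and only if \eqref{sdf} has one.
\end{lemma}

\begin{proof}
We may assume that $X$ has order at least $2$, and we discard trivial equations. By \eqref{pkbound} we can compute an integer $k\geq1$, bounded by a polynomial in the length of the input, such that \eqref{sdf}, if solvable, has a solution with $\|X\|\le2^{2^k}$. Let the unknown matrix $Y$ have a diagonal block $Z$ of the same order as $X$, followed by $k$ diagonal blocks of order $2$. By linear equations, require these $k$ blocks to have the form
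$$
\begin{pmatrix}1&t_{i-1}\\ t_{i-1}&t_i\end{pmatrix}\quad(1\le i\le k),\qquad 2t_0=1,
$$
and require $\tr(C_jZ)=b_jt_k$ for all $j$.

If $Y\ge0$ satisfies these equations, then $t_i\ge t_{i-1}^2$ for all $i$. So $t_k>0$, and $Z/t_k$ solves \eqref{sdf}. Conversely, let $X$ be a solution with $\|X\|\le2^{2^k}$. Taking $t_i=2^{-2^i}$ and $Z=t_kX$ gives a block diagonal solution $Y\ge0$ whose diagonal entries are at most $1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Each of the following decision problems is equivalent to SDF under polynomial-time many-one reductions.
\begin{enumerate}
\item Given a Hermitian matrix with entries in $\Q+i\Q$, decide whether it is minimal.
\item Given two orthogonal subspaces by rational bases, decide whether their moments intersect.
\item Given a graph $G$, decide whether $\vartheta(\overline G)\le3$.
\item Given a graph $G$, decide whether $\chi_{\rm vec}(G)\le3$.
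\item Given a graph $G=(V,E)$, decide whether $\gw(G)\ge\frac34|E|$.
\item Given a partial symmetric matrix with rational entries, decide whether it has a positive semidefinite completion.
\item Given a graph with rational numbers on its edges, decide whether they are the squared distances of some placement of the vertices in a Euclidean space of unrestricted dimension.
\end{enumerate}
The equivalence persists if (1) is restricted to the matrices $2A_G-3I$ of triangle graphs, if (3), (4) and (5) are restricted to triangle graphs, if the data in (6) lie in $\{1,-\frac12\}$, and if the data in (7) lie in $\{1,3\}$.
\end{theorem}

\begin{proof}
Lemma \ref{normalize} and Theorem \ref{reduction} reduce SDF to the minimality of $M_G$ for triangle graphs $G$. Theorem \ref{equivalences} turns this into an instance of each of the other problems, with the stated restrictions. For (2), a rational basis of $\ker L$ is found by Gaussian elimination.

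In the other direction, recall that SDF covers any finite system of rational linear equations, linear inequalities and Hermitian linear matrix inequalities. One uses slack variables and diagonal blocks, writes free variables as differences of nonnegative ones, and replaces Hermitian matrices by real symmetric matrices of twice the order, as in \cite[Section 2]{bv}. By \eqref{duality}, a matrix $A$ is minimal if and only if there are densities $\rho,\sigma$ and a real number $t$ with
$$
-tI\le A\le tI,\qquad\Diag(\rho)=\Diag(\sigma),\qquad\tr\big(A(\rho-\sigma)\big)\ge2t .
$$
This is a system of the above kind. So is (2), by the definition of the moment. Problems (3)--(7) ask for a Gram matrix that satisfies rational linear conditions. In (3), the conditions are that the diagonal entries equal $1$ and that the entries on the edges have a common value at most $-\frac12$.
\end{proof}

In particular, any one of these problems belongs to P, or to NP, if and only if SDF does. By \cite{tv}, each of them can decide the comparison of numbers given by arithmetic circuits.

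The next corollary concerns approximate computation.

\begin{corollary}\label{approx}
Let $\alpha\ge1$. Suppose that one of the four numbers $\dist(M_G,\DD_n)$, $\gw(G)$, $\vartheta(\overline G)$, $\chi_{\rm vec}(G)$ can be computed with additive error $\varepsilon\in(0,\frac12)$, for all triangle graphs with $n$ vertices, in time $n^\alpha(\log(n/\varepsilon))^{O(1)}$. Then, for normalized systems of size $N$ and $\delta\in(0,\frac12)$, the cases $\delta(\Sy)=0$ and $\delta(\Sy)\ge\delta$ can be distinguished in time $N^\alpha(\log(N/\delta))^{O(1)}$. Here the constants may depend on the algorithm.
\end{corollary}

\begin{proof}
Let $G$ be the graph of Theorem \ref{reduction}. If $\delta(\Sy)=0$, the four numbers equal $9$, $\frac34|E|$, $3$ and $3$, by Theorem \ref{equivalences}. If $\delta(\Sy)\ge\delta$, then $\df(G)\ge\delta/(CN^4)$. Since $n^2=O(N^3)$, Proposition \ref{gaps} shows that each of the four numbers then differs from the above value by at least $c\,\delta^2N^{-11}$, with an absolute constant $c\in(0,1)$. It suffices to take for $\varepsilon$ one third of this quantity.
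\end{proof}

\begin{remark}
For a fixed relative error, $\gw(G)$ can be approximated on regular graphs in nearly linear time \cite{ak}. By Corollary \ref{approx}, a nearly linear algorithm with polylogarithmic dependence on the error would give one for all normalized systems.
\end{remark}

\section{Minimizing diagonals of rational matrices}\label{sec arithmetic}

We now ask which numbers can occur in a minimizing diagonal. We first construct a positive semidefinite matrix with rational off-diagonal entries and some prescribed diagonal entries, whose kernel has a moment of the largest possible dimension. A large rational perturbation of rank one will then bring us within reach of \eqref{criterion}. All matrices in this section are real.

\begin{lemma}\label{rigid}
Let $K\subset\R$ be a number field and let $s_1,\dots,s_{k_0}$ be positive elements of $K$. There is a matrix $M\ge0$, of some order $q\ge2$, with the following properties.
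\begin{enumerate}
\item Its off-diagonal entries are rational. Its diagonal entries generate $K$, and the first $k_0$ of them are $s_1+1,\dots,s_{k_0}+1$.
\item The map $Y\mapsto\Diag(Y)$, from the symmetric matrices with range in $\ker M$ to $\R^q$, is onto.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a basis $(\beta_i)$ of $K$ over $\Q$ that consists of positive numbers. Extend the given list to a list $s_1,\dots,s_k$ of positive elements of $K$ that contains all the numbers $\beta_i$ and $\beta_i+\beta_j$. Consider the positive definite matrices
$$
W_l=\begin{pmatrix}1&s_l\\ s_l&s_l^2+s_l\end{pmatrix},\qquad
W_l^{-1}=\begin{pmatrix}s_l+1&-1\\ -1&1/s_l\end{pmatrix}.
$$
Let $W_0=W_1\oplus\dots\oplus W_k$, and let $e_l,e'_l$ be the basis vectors of the $l$th block. Define
$$
\mathcal R=\Big\{(c,c')\in\Q^k\times\Q^k:\ \sum_l\big(c_ls_l+c'_l(s_l^2+s_l)\big)\in\Q\Big\}.
$$
Form the pairs of vectors $(e_l,e_l)$, for $1\le l\le k$, and the pairs
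$$
\Big(\sum_le'_l,\ \sum_l(c_le_l+c'_le'_l)\Big),
$$
for $(c,c')$ in a basis of $\mathcal R$. List their members consecutively, with repetitions, as the columns $b_1,\dots,b_r$ of a rational matrix $B_0$. Call the index pairs $\{1,2\},\{3,4\},\dots,\{r-1,r\}$ \emph{marked}. For a marked pair $\{i,j\}$ the number $b_i^*W_0b_j$ is rational.

For each unmarked pair $\{i,j\}$ with $i\ne j$, choose $t_{ij}>0$ in $K$ such that $t_{ij}+b_i^*W_0b_j\in\Q$. Append to $W_0$ the diagonal block $(t_{ij})$ of order one, and append to $B_0$ a row with ones in the positions $i,j$ and zeros elsewhere. We obtain a positive definite matrix $W$ and a rational matrix $B$ such that $W^{-1}$ and $B^*WB$ have rational off-diagonal entries. Put
$$
M=\begin{pmatrix}W^{-1}&B\\ B^*&B^*WB\end{pmatrix}.
$$
Then $M\ge0$ and $\ker M=\{(-WBy,y):y\in\R^r\}$. After a permutation of the basis, $M$ satisfies (1).

Property (2) means that a diagonal matrix $\Delta=\Delta_1\oplus\Delta_2$ whose quadratic form vanishes on $\ker M$ is zero. For such a matrix,
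\begin{equation}\label{tangent}
B^*(W\Delta_1W)B+\Delta_2=0 .
\end{equation}
Let $\mu_l,\nu_l$ be the entries of $\Delta_1$ in the $l$th block. The appended rows of $B$ do not contribute to the entries of \eqref{tangent} at marked pairs. The entry at the marked pair $(e_l,e_l)$ thus gives $\mu_l+\nu_ls_l^2=0$. It follows that the $l$th block of $W\Delta_1W$ is
$$
z_l\begin{pmatrix}0&1\\ 1&2s_l+1\end{pmatrix},\qquad z_l=\nu_ls_l^2 .
$$
The other marked pairs give $\sum_l\big(c_l+c'_l(2s_l+1)\big)z_l=0$ for all $(c,c')\in\mathcal R$. Consequently there is a well-defined $\Q$-linear map $\partial:K\to\R$ with
$$
\partial(1)=0,\qquad\partial(s_l)=z_l,\qquad\partial(s_l^2+s_l)=(2s_l+1)z_l .
$$
In particular $\partial(s_l^2)=2s_l\partial(s_l)$. Applying this to $\beta_i$, $\beta_j$ and $\beta_i+\beta_j$, we get $\partial(\beta_i\beta_j)=\beta_i\partial(\beta_j)+\beta_j\partial(\beta_i)$. So $\partial$ is a derivation.

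If $\gamma\in K$ has minimal polynomial $P$, then $P'(\gamma)\partial(\gamma)=\partial(P(\gamma))=0$ and $P'(\gamma)\neq0$. Hence $\partial=0$, and all the numbers $z_l,\nu_l,\mu_l$ vanish. The entry of \eqref{tangent} at an unmarked pair $\{i,j\}$ is now $t_{ij}^2$ times the corresponding entry of $\Delta_1$. Thus $\Delta_1=0$, and then $\Delta_2=0$.
\end{proof}

Let $\mathcal O\subset\R^q$ be the set of diagonals of the positive semidefinite matrices with range equal to $\ker M$. By Lemma \ref{rigid}(2), it is a nonempty open subset of $(0,\infty)^q$. The next proof closes a polygon, as in the treatment of rank one operators in \cite{bv}.

\begin{lemma}\label{polygon}
Let $h_0\in\R^q$ satisfy $|h_0|^2\in\mathcal O$. Put $h=(h_0,h_0,h_0)$, $\widetilde M=M\oplus M\oplus M$ and $S=\ker\widetilde M\cap h^\perp$. Then every $w\in\R^{3q}$ close enough to $|h|^2$ is the diagonal of a positive semidefinite matrix with range in $S$.
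\end{lemma}

\begin{proof}
Choose $Y_0\ge0$ with range $\ker M$ and diagonal $|h_0|^2$. Write $w=(w_1,w_2,w_3)$. By Lemma \ref{rigid}(2) there are matrices $Y_j\ge0$ close to $Y_0$, with range $\ker M$ and diagonal $w_j$. Factor $Y_j=Z_jZ_j^*$ with square matrices $Z_j$.

If $h_0\perp\ker M$, the three vectors $Z_j^*h_0$ vanish. Otherwise their lengths are close to $(h_0^*Y_0h_0)^{1/2}>0$, so they satisfy the triangle inequalities. In either case, after multiplying each $Z_j$ on the right by an orthogonal matrix, we may assume that $\sum_jZ_j^*h_0=0$. Let $Z$ be the $3q\times q$ matrix obtained by stacking $Z_1,Z_2,Z_3$. Then $\widetilde MZ=0$ and $Z^*h=0$, and $ZZ^*$ has diagonal $w$.
\end{proof}

\begin{theorem}\label{arithmetic}
Let $\alpha_1,\dots,\alpha_m$ be real algebraic numbers. There is a rational symmetric matrix $A$, of some order $n>m$, such that the following statements hold.
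\begin{enumerate}
\item $A$ has a unique minimizing diagonal $(d_1,\dots,d_n)\in\DD_n$, and $d_j-d_{m+1}=\alpha_j$ for $1\le j\le m$.
\item The field $\Q(\dist(A,\DD_n))$ contains $\alpha_1,\dots,\alpha_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K=\Q(\alpha_1,\dots,\alpha_m)$. Apply Lemma \ref{rigid} to the list $\alpha_1+c,\dots,\alpha_m+c,c$, where $c$ is a large integer. If $\varphi:K\to\C$ is an embedding other than the inclusion, then $\varphi(M)-M$ is a nonzero diagonal matrix. There are finitely many such embeddings and $\mathcal O$ is open. So we can choose $h_0\in\Q^q$ with $|h_0|^2\in\mathcal O$ and
\begin{equation}\label{generic}
h_0^*\varphi(M)h_0\ne h_0^*Mh_0\quad\text{for all these }\varphi .
\end{equation}
With the notation of Lemma \ref{polygon}, $n=3q$ and a positive integer $t$, put
$$
P_t=\widetilde M+t\,hh^*,\qquad\lambda=\|P_t\|,\qquad A=P_t-\Diag(\widetilde M).
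$$
The matrix $A$ is rational. We show that it has the required properties when $t$ is large.

(1) We have $P_t\ge0$ and $\ker P_t=S$. Let $g$ be a unit eigenvector of $P_t$ for $\lambda$. Since $P_t/t\to hh^*$, we have $\lambda\to\infty$ and $\|h\|^2|g|^2\to|h|^2$ as $t\to\infty$. For large $t$, therefore, $g$ has no zero coordinate, and Lemma \ref{polygon} gives a density $\sigma$ with range in $S$ and diagonal $|g|^2$. Then $\frac12(gg^*-\sigma)$ is a witness of $A'=P_t-\frac\lambda2I$, which has norm $\lambda/2$. By \eqref{criterion}, $A'$ is minimal. Hence $\Diag(\widetilde M)-\frac\lambda2I$ is a minimizing diagonal of $A$, and its entries have the required differences.

If $D\in\DD_n$ and $\|A'+D\|=\lambda/2$, then the equality $\tr\big((A'+D)(gg^*-\sigma)\big)=\lambda$ forces $(A'+D)g=\frac\lambda2g$. So $Dg=0$, and $D=0$. This proves uniqueness.

(2) We have $\dist(A,\DD_n)=\lambda/2$, and $\lambda$ is algebraic. Consider the rational functions
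$$
R(z)=h^*(zI-\widetilde M)^{-1}h,\qquad R^\varphi(z)=h^*(zI-\varphi(\widetilde M))^{-1}h .
$$
For $\lambda>\|M\|$, the equation $(\lambda I-\widetilde M)g=t\,(h^*g)h$ gives $R(\lambda)=1/t$. By \eqref{generic}, the expansions of $R$ and $R^\varphi$ at infinity have different coefficients of $z^{-2}$. So, for large $t$, we have $R^\varphi(\lambda)\ne R(\lambda)$ for every embedding $\varphi$ other than the inclusion.

If $K$ were not contained in $\Q(\lambda)$, some embedding of $K(\lambda)$ into $\C$ would fix $\lambda$ and restrict on $K$ to such a $\varphi$. Applying it to $R(\lambda)=1/t$ would give $R^\varphi(\lambda)=1/t=R(\lambda)$, a contradiction.
\end{proof}

\begin{corollary}
There is a symmetric integer matrix $A$, of some order $n$, with a unique minimizing diagonal, such that neither this diagonal nor $\dist(A,\DD_n)$ can be expressed by radicals over $\Q$.
\end{corollary}

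\begin{proof}
Apply Theorem \ref{arithmetic} to the real root of $x^5-x-1$, an irreducible polynomial whose Galois group is the symmetric group on five letters. Then multiply $A$ by a common denominator of its entries.
\end{proof}

\end{document}
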